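# Steering a diffusion onto a singular target: energy and codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steering a noisy system exactly onto a singular distribution at a given time takes infinite energy, so the usual criterion cannot rank controls. We determine how fast the energy must diverge along almost every trajectory. The system is any smooth, non-explosive diffusion that satisfies the parabolic Hörmander condition and has identical control and noise channels. The target is an arbitrary joint law of the terminal time $\tau$ and the terminal state. The rate of a control is the upper limit, as $t\uparrow\tau$, of the energy spent by time $t$ divided by $\log(1/(\tau-t))$.

We prove that the rate is at least $(Q-\underline d)^+$, where $Q$ is the homogeneous dimension of the system and $\underline d$ is the lower local dimension of the target in the control metric, both taken at the point reached. We characterize when a finite rate is possible, and show that a mixture of pinned diffusions then attains the bound. So does the Schrödinger bridge whenever it exists. For a Borel target set, the infimal rate is given by Hausdorff dimension. For instance, forcing Brownian motion in $\mathbb R^n$ to hit a nonempty Borel set $F$ at a free time has infimal rate $(n-2-\dim_HF)^+$. For linear systems in our class and degenerate Gaussian marginals, the feedback of Ciccone, Chen, Georgiou and Pavon has the least rate, which is an integer given by a rank formula.

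## I. Introduction

Schrödinger asked for the most likely evolution of a cloud of Brownian particles between two observed distributions [2]. Its solution, the Schrödinger bridge, also transfers one distribution to the other with least control energy [3]–[5]. This interpretation underlies covariance steering for linear systems [6] and has recently been developed for sub-Riemannian diffusions [7]. It presupposes that some control has finite energy.

Ciccone, Chen, Georgiou and Pavon [1] studied a basic case in which none does: a linear system with degenerate Gaussian marginals. They obtained a feedback law in closed form, as a limit of non-degenerate bridges, and left open how controls should be compared when all have infinite energy. The same difficulty arises for exact landing, for interception, and for distributions carried by a submanifold or a fractal.

The purpose of this paper is to compare controls by the growth of their energy along each trajectory, and to compute the least possible growth. We do so for nonlinear hypoelliptic systems, arbitrary targets, and fixed or free terminal time. The least growth is logarithmic, and its coefficient is a codimension of the target in a metric determined by the dynamics (Theorems 1 and 2). More precisely, the energy of the bridge equals, up to an iterated logarithm, the time at which a Brownian motion with drift $1/2$ first reaches a level set by the local concentration of the target. The same expression bounds from below the energy of every control of finite rate.

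For a Dirac target, Fleming and Sheu [8] shortened the horizon and added a terminal penalty. For discrete marginals, Jiang, Xu and Zhang [9] relaxed the constraints and studied the limit of a large penalty. Closest to our formula is the relation between information dimension and the entropy, or estimation error, of a measure smoothed by a small Gaussian noise [10], [11]. In control terms, it concerns the mean energy of one particular drift for Brownian motion at a fixed horizon. Potential theory uses dimension and capacity to decide which sets an uncontrolled process can hit [12]–[14]. Theorem 2 gives the cost of hitting the other sets.

Two ideas in our lower bound have discrete antecedents: Lutz's description of dimension by the growth of martingales [15], and the pointwise converse in source coding, due to Barron and refined to second order in [16]. On the analytic side, the transition density of a hypoelliptic diffusion with drift may vanish on large sets, so two-sided Gaussian estimates are unavailable. Our proofs use only upper estimates at small scales.

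Section II gives a motivating example. Section III collects facts about hypoelliptic diffusions, and Section IV states the problem. Section V contains the main results and their proofs. Section VI treats examples, including the setting of [1], and Section VII discusses open points. Two routine proofs are placed in the Appendix.

## II. A Brownian Example

Let $dX_t=u_t\,dt+dW_t$ in $\mathbb R^n$. For every gain $g>1/2$, the feedback $u_t=-gX_t/(1-t)$ brings the state to the origin at time $1$, with infinite energy. In the clock $s=\log(1/(1-t))$, the process $X_t/\sqrt{1-t}$ is an Ornstein–Uhlenbeck process with stationary covariance $I/(2g-1)$. The ergodic theorem gives
$$\frac{\int_0^t|u_{t'}|^2dt'}{\log(1/(1-t))}\longrightarrow \frac{ng^2}{2g-1}\quad\text{a.s.}$$
The limit is smallest for $g=1$, the Brownian bridge, where it equals $n$. If only $n-k$ coordinates are pinned, it equals $n-k$, the codimension of the target. We shall see that no adapted control does better.

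## III. Review of Previous Results

Consider the system in $\mathbb R^n$
$$dX_t=V_0(t,X_t)\,dt+\sum_{i=1}^mV_i(t,X_t)\,\big(u^i_t\,dt+\circ\, dW^i_t\big),\tag{1}$$
where $W$ is a standard Brownian motion. The symbols $\mathbb P^0,\mathbb E^0$ refer to the uncontrolled evolution. We work in space-time and put
$$\xi_t=(t,X_t),\qquad \mathbb S=(0,\infty)\times\mathbb R^n,$$
$$Y_0=\partial_t+V_0,\qquad Y_i=V_i\ \ (i\ge1),\qquad L=Y_0+\tfrac12\sum_{i\ge1}Y_i^2.$$
The following assumptions are in force throughout.

**Assumption 1.** The fields $V_i$ are $C^\infty$ on $\mathbb R^{1+n}$, and the uncontrolled evolution does not explode from any starting point.

**Assumption 2.** The fields $Y_0,\dots,Y_m$ and their iterated Lie brackets span $\mathbb R^{1+n}$ at every point.

Give $Y_0$ weight $2$ and the other fields weight $1$. The weight $|I|$ of a bracket $Y_I$ is the sum of the weights of its entries; the fields themselves count as brackets. Only $Y_0$ has a time component. Let $n_j(z)$ be the dimension of the span at $z$ of the other brackets of weight at most $j$, with $n_0=0$. The *homogeneous dimension* is
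$$Q(z)=\sum_{j\ge1}j\,\big(n_j(z)-n_{j-1}(z)\big).$$

The *control distance* $d(z,w)$ is the infimum of those $r$ for which $z$ and $w$ are joined by an absolutely continuous curve on $[0,1]$ with
$$\dot\gamma=r^2a_0Y_0+r\sum_{i\ge1}a_iY_i,\qquad \sum_{i\geq 0}a_i^2\le1.$$
The time coordinates of $z$ and $w$ differ by at most $d(z,w)^2$, and locally $|z-w|\le Cd(z,w)$. Balls $B(z,r)$ and Hausdorff dimensions of space-time sets refer to $d$. Lebesgue measure is denoted by $|\cdot|$, and $\asymp$ means that the ratio lies between two positive constants. For Brownian motion, $Q=n$ and $d$ is equivalent to $|t-t'|^{1/2}+|x-x'|$.

**Proposition 1** ([17], [18, Ch. 3]). *The function $d$ is a metric inducing the Euclidean topology. For every compact $K$ there is $N$ such that the following hold uniformly for $z\in K$ and small $r$.*

*a) $|B(z,r)|\asymp\sum|\det(Y_{I_0},\dots,Y_{I_n})(z)|\,r^{|I_0|+\dots+|I_n|}$, the sum being over brackets of weight at most $N$.*

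*b) The set $\{\exp(\sum_{|I|\le N}a_IY_I)z:\ |a_I|<r^{|I|}\}$ lies between $B(z,cr)$ and $B(z,Cr)$.*

*c) There is a diffeomorphism $\Phi$ of the Euclidean unit ball onto an open subset of $B(z,r)$, with $\Phi(0)=z$ and $|\det D\Phi|\asymp|B(z,r)|$. The pull-backs of $r^2Y_0,rY_1,\dots,rY_m$ by $\Phi$ are bounded in every $C^k$ and satisfy Hörmander's condition uniformly.*

By a), locally $|B(z,2r)|\le C|B(z,r)|$. Moreover, for each fixed $z$,
$$|B(z,r)|\asymp r^{Q(z)+2}\qquad(r\to0).\tag{2}$$

Let $p(z,w)$ be the uncontrolled transition density from $z=(t,x)$ to $w=(t',y)$, set equal to zero when $t'\le t$. It is a standard consequence of Hörmander's theorem [19], [20] that $p$ is smooth off the diagonal, where $L_zp=0$ and $L^*_wp=0$. We need the following estimates, which are of a known kind and are proved in the Appendix.

**Lemma 1.** *Statements a)–d) hold uniformly for $w$ in a compact set and small $r$.*

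*a) If $f\ge0$ solves $Lf=0$ or $L^*f=0$ in $B(w,r)$, then $f(w)\le C|B(w,r)|^{-1}\int_{B(w,r)}f$.*

*b) $p(z,w)\le Cr^2/|B(w,r)|$ for every $z\notin B(w,r)$.*

*c) $\int_{B(w,r)}p(z,w)\,dz\le Cr^2$.*

*d) If $\lambda\ge1$ and $\lambda r$ is small, the uncontrolled evolution from $w$ moves farther than $\lambda r$ within time $r^2$ with probability at most $Ce^{-c\lambda}$.*

*e) If $z\ne w$ and $p(z,w)=0$, then $p(z,\cdot)$ vanishes to infinite order at $w$.*

By b) and bounded convergence, both sides of the Chapman–Kolmogorov identity are continuous in the terminal point. The identity therefore holds at every point.

## IV. Problem Statement

**Definition 1.** A *strategy* consists of a filtered probability space with a Brownian motion $W$, a stopping time $0<\tau<\infty$, a progressively measurable control $u$, and a continuous adapted solution $X$ of (1) on $[0,\tau)$, such that
$$J_t:=\int_0^t|u_s|^2ds<\infty\qquad\text{for }t<\tau.$$
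Its *rate* is the random variable
$$\kappa=\limsup_{t\uparrow\tau}\frac{J_t}{\log(1/(\tau-t))}.$$
Its *end-point* is $\zeta=\lim_{t\uparrow\tau}\xi_t\in\mathbb S$, on the event that this limit exists.

Let $\mu_0$ and $\mu$ be probability measures on $\mathbb R^n$ and $\mathbb S$, respectively. A strategy *steers $\mu_0$ to $\mu$* if $X_0\sim\mu_0$, the end-point exists a.s., and $\zeta\sim\mu$. A fixed horizon corresponds to $\mu=\delta_T\otimes\mu_T$.

**Problem 1.** Given $\mu_0$ and $\mu$, find the least rate at which $\mu_0$ can be steered to $\mu$, and a strategy attaining it.

**Problem 2.** Given an initial state and a Borel set $E\subset\mathbb S$, find the infimal rate at which one can ensure $\zeta\in E$.

## V. Main Results

For $z\in\mathbb S$ and $0<r<1$, define
$$\underline d_\mu(z)=\liminf_{\rho\to0}\frac{\log\mu(B(z,\rho))}{\log \rho},\qquad \kappa_\mu(z)=\big(Q(z)-\underline d_\mu(z)\big)^+,$$
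$$\ell_\mu(z,r)=\log^+\sup_{r\le\rho\le1}\frac{\mu(B(z,\rho))}{\rho^{Q(z)}}.$$
The level $\ell_\mu(z,r)$ lies between $0$ and $Q(z)\log(1/r)$, and it increases by at most $Q(z)\log2$ when $r$ is halved. Directly from the definitions,
$$\limsup_{r\to0}\frac{\ell_\mu(z,r)}{\log(1/r)}=\kappa_\mu(z).\tag{3}$$

For any strategy, the Dambis–Dubins–Schwarz theorem provides a scalar Brownian motion $\beta$, possibly on an enlarged space, with $\int_0^tu\cdot dW=\beta(J_t)$ for $t<\tau$. Put
$$b(a)=\frac a2+\beta(a),\qquad \Theta(\ell)=\inf\{a\ge0:b(a)\ge\ell\}.$$
The law of $\Theta$ is the same for all strategies. It has stationary independent increments, and $\Theta(\ell)$ has mean $2\ell$ and variance $8\ell$.

A coupling $\pi(dx,dw)=\mu_0(dx)\pi_x(dw)$ of $\mu_0$ and $\mu$ is called *feasible* if $p((0,x),w)>0$ $\pi$-a.e. For such a coupling, let
$$h_x(z)=\int\frac{p(z,w)}{p((0,x),w)}\,\pi_x(dw).\tag{4}$$
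Proposition 3 below constructs a strategy, the *$\pi$-bridge*, whose law is the $\pi$-mixture of the pinned uncontrolled evolutions. Off the support of $\mu$, its control is
$$u^i_t=Y_i\log h_{X_0}(\xi_t).\tag{5}$$
If $\pi$ solves the Schrödinger system, that is, if its density with respect to $\mu_0\otimes\mu$ has the form $f(x)p((0,x),w)g(w)$, then (5) does not depend on $X_0$. This is the Schrödinger bridge.

In the next statement, the constants in $O(\cdot)$ are random and a.s. finite.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\mu_0,\mu$ be arbitrary.*

*i) Every strategy steering $\mu_0$ to $\mu$ has $\kappa\ge\kappa_\mu(\zeta)$ a.s. More precisely, a.s. on $\{\kappa<\infty\}$,*
$$J_{\tau-r^2}\ \ge\ \Theta\big(\ell_\mu(\zeta,r)\big)-O\big(\log\log(1/r)\big)\qquad(r\to0).\tag{6}$$

*ii) If $\pi$ is a feasible coupling and $\pi\ll\mu_0\otimes\mu$, the $\pi$-bridge steers $\mu_0$ to $\mu$ and has $\kappa=\kappa_\mu(\zeta)$ a.s. More precisely, a.s.,*
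$$J_{\tau-r^2}\ =\ \Theta\big(\ell_\mu(\zeta,r)\big)+O\big(\log\log(1/r)\big)\qquad(r\to0).\tag{7}$$

*iii) The following are equivalent: some strategy steers $\mu_0$ to $\mu$ with $\kappa<\infty$ a.s.; a feasible coupling exists; a coupling as in ii) exists.*

To solve Problem 2, fix the initial state $x$ and put
$$E_q=\{w\in E:\ p((0,x),w)>0,\ Q(w)=q\},$$
$$c(E)=\inf_{q:\,E_q\ne\emptyset}\,(q-\dim_HE_q)^+,\qquad \inf\emptyset=\infty.$$
If $E$ is nonempty, and on $E$ the density is positive and $Q$ is constant, then $c(E)=(Q-\dim_HE)^+$.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $E\subset\mathbb S$ be Borel. Every strategy starting at $x$ has $\kappa\ge c(E)$ a.s. on $\{\zeta\in E\}$. For every $c>c(E)$, there is a feedback law which, stopped at the first visit to a compact subset of $E$, has $\zeta\in E$ and $\kappa\le c$ a.s.*

Thus the target cannot be reached with positive probability at a rate below $c(E)$, and it can be reached with probability one within any larger rate.

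### A. Energy, likelihood and confinement

For a strategy and $t<\tau$, let
$$Z_t=\exp\Big(\int_0^tu\cdot dW+\tfrac12J_t\Big)=e^{b(J_t)}.$$
Since $b(a)/a\to1/2$, the rate is finite exactly when $Z_t$ is bounded by a power of $1/(\tau-t)$ near $\tau$.

**Lemma 2.** *Let $F\ge0$ be a measurable function of $X|_{[0,t]}$. With the same initial law on both sides,*
$$\mathbb E[F/Z_t;\ t<\tau]\le\mathbb E^0F.$$

*Proof.* Let $\sigma_j=\tau\wedge\inf\{s:J_s\ge j\}$. By the theorems of Novikov and Girsanov, $Z^{-1}_{t\wedge\sigma_j}\mathbb P$ is a probability under which $X$ solves the uncontrolled equation before $t\wedge\sigma_j$. Pathwise uniqueness gives $\mathbb E[F/Z_t;\,t<\sigma_j]\le\mathbb E^0F$. The events $\{t<\sigma_j\}$ increase to $\{t<\tau\}$. ∎

The next lemma, proved in the Appendix, converts bounds on $Z$ into bounds on $J$.

**Lemma 3.** *Almost surely there is $C<\infty$ such that, for all $a,\ell,g\ge0$,*
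$$b(a)\ge\ell-g\ \Longrightarrow\ a\ge\Theta(\ell)-4g-C\log(2+\ell),$$
$$b(a)\le\ell+g\ \Longrightarrow\ a\le\Theta(\ell)+4g+C\log(2+\ell).$$

From now on, $r_k=2^{-k}$ and $\rho_k=k^3r_k$. We show that a control of finite rate cannot move the state much faster than the noise does.

**Lemma 4.** *Almost surely on the event that $\kappa<\infty$ and $X_t$ has a cluster point as $t\uparrow\tau$, the end-point exists and, for all large $k$,*
$$\xi_t\in B(\zeta,\rho_k)\qquad\text{for }\ \tau-8r_k^2\le t<\tau.\tag{8}$$

*Proof.* Fix a compact $K\subset\mathbb S$. Call an interval $[jr_k^2,(j+1)r_k^2]$ of level $k$ *bad* if it contains times $t\le t'$ with $\xi_t\in K$ and $d(\xi_t,\xi_{t'})>2k^2r_k$. Apply Lemma 1d) at the first visit to $K$ during the interval. It shows that, for large $k$, the interval is bad with $\mathbb P^0$-probability at most $Ce^{-ck^2}$. Only $C4^k$ intervals of level $k$ meet the time projection of $K$.

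By Lemma 2, the probability that some bad interval of level $k$ ends at a time $t<\tau$ with $Z_t\le\exp(k^{3/2})$ is at most
$$C4^k\exp(k^{3/2}-ck^2).$$
This is summable. On $\{\kappa<\infty\}$ we have $\sup_{t\le\tau-r_k^2}\log Z_t=O(k)$. Hence, a.s. on this event and for large $k$, no bad interval of level $k$ ends by time $\tau-r_k^2$. This holds simultaneously for a sequence of compact sets whose interiors exhaust $\mathbb S$. Choose one that contains a cluster point of $\xi_t$ in its interior.

The intervals $I_k=[\tau-8r_k^2,\tau-2r_k^2]$ tile a left neighborhood of $\tau$. For large $k$, the grid of level $k$ cuts $I_k$ into at most seven pieces, each contained in an interval that is not bad. Start at a time in $I_k$, with $k$ large, at which the path is close to the cluster point. Induction over the successive pieces shows that the path remains in $K$ and moves by at most
$$14\sum_{l\ge k}l^2r_l=O(k^2r_k).$$
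The same bound then holds for every larger $k$. This gives convergence and (8). ∎

### B. The lower bound

In the following statement, $\mu$ need not be the law of the end-point.

**Proposition 2.** *Take any strategy and any probability measure $\mu$ on $\mathbb S$. Almost surely on the event that $\kappa<\infty$ and $\zeta$ exists, we have $p(\xi_0,\zeta)>0$ and (6) holds.*

*Proof.* It suffices to argue on the part of this event where $\zeta$ is interior to a given compact $K\subset\mathbb S$.

With the convention $1/0=\infty$, Lemma 2 gives
$$\mathbb E\int_0^\tau\frac{\mathbf 1_K(\xi_t)}{Z_t\,p(\xi_0,\xi_t)}\,dt\le|K|,$$
so the integral is a.s. finite. If $p(\xi_0,\zeta)=0$, then Lemma 1e) and (8) imply $p(\xi_0,\xi_t)=O((\tau-t)^N)$ for every $N$. As $Z_t$ grows at most like a power of $1/(\tau-t)$, the integral would diverge. This proves the first claim.

For the second, define for large $k$
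$$f_k(z)=\int_K\frac{\mathbf 1_{B(w,2\rho_k)}(z)}{|B(w,2\rho_k)|}\,\mu(dw).$$
These functions have integral at most one and are supported in a fixed compact subset of $\mathbb S$. On that set, $p((0,x),\cdot)$ is bounded uniformly in $x$, by Lemma 1b). Lemma 2 yields $\mathbb E\int_0^\tau f_k(\xi_t)Z_t^{-1}dt\le C$. By the Borel–Cantelli lemma, a.s.,
$$\int_0^\tau\frac{f_k(\xi_t)}{Z_t}\,dt\le k^2\qquad\text{for all large }k.\tag{9}$$

Write $Q=Q(\zeta)$. Let $t\in[\tau-2r_k^2,\tau-r_k^2]$ and $w\in B(\zeta,r_k)$, with $k$ large. Then $w\in K$, and $\xi_t\in B(w,2\rho_k)$ by (8). Also, by (2),
$$|B(w,2\rho_k)|\le|B(\zeta,3\rho_k)|\le C\rho_k^{Q+2}.$$
Thus $f_k(\xi_t)\ge c\rho_k^{-Q-2}\mu(B(\zeta,r_k))$ during a time interval of length $r_k^2$. Comparing with (9),
$$r_k^{-Q}\mu(B(\zeta,r_k))\le Ck^{3Q+8}\max_{t\le\tau-r_k^2}Z_t.$$
The right-hand side increases with $k$, and the maximum is at least $Z_0=1$. After enlarging $C$, it therefore also bounds $\exp\ell_\mu(\zeta,r)$ for $r_{k+1}<r\le r_k$.

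Consequently, some $t\le\tau-r^2$ satisfies $b(J_t)\ge\ell_\mu(\zeta,r)-O(\log k)$. Since $J$ is nondecreasing and $\ell_\mu(\zeta,r)=O(k)$, Lemma 3 gives (6). ∎

### C. Construction of the bridge

Let $w=(T,y)$ and $p((0,x),w)>0$. The *pinned law* $R^{x,w}$ is the law on paths over $[0,T)$ whose density on each $[0,t]$, with respect to the uncontrolled evolution from $x$, is $p(\xi_t,w)/p((0,x),w)$. We realize mixtures of these laws as strategies by the classical constructions of Itô–Watanabe [21] and Föllmer [22].

**Proposition 3.** *For every feasible coupling $\pi$, there is a strategy whose path $X|_{[0,\tau)}$ has law $\int R^{x,w}\pi(dx,dw)$. Its end-point exists a.s., $(X_0,\zeta)\sim\pi$, and (8) holds a.s. for all large $k$. There is a random variable $U>0$ such that, a.s.,*
$$Z_t\le h_{X_0}(\xi_t)/U\qquad\text{for a.e. }t<\tau.\tag{10}$$
*Formula (5) holds for a.e. $t<\tau$ with $\xi_t\notin\operatorname{supp}\mu$.*

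*Proof. Step 1: a supermartingale.* Work under $\mathbb P^0$, in the augmented filtration generated by $X_0$ and the driving Brownian motion, here denoted by $\omega$. Each process $p(\xi_t,w)$ is a martingale before the time of $w$ and is zero from then on. Hence $h_{X_0}(\xi_t)$ is a supermartingale starting at $1$. Its mean $\mu((t,\infty)\times\mathbb R^n)$ is right-continuous, so it has a càdlàg modification $H$.

The Doob–Meyer decomposition and martingale representation give $dH=\theta\cdot d\omega-dA$, with $A$ nondecreasing. Let $S=\lim_j\inf\{t:H_t\le1/j\}$, so that $H=0$ from time $S$ on. Before $S$, put
$$u_t=\theta_t/H_{t-},\qquad Z_t=\exp\Big(\int_0^tu\cdot d\omega-\tfrac12J_t\Big),\qquad D_t=H_t/Z_t.$$
From $S$ on, put $u=0$ and $D=0$. Itô's formula gives $dD=-dA/Z$ before $S$. Thus $D$ is nonincreasing and right-continuous, with $D_0=1$.

*Step 2: the strategy.* Let $\sigma_j=j\wedge\inf\{t:J_t\ge j\}$. The probabilities $Z_{\sigma_j}\mathbb P^0$ give consistent laws for $(X,\omega,\int u\,dt,D)$ stopped at $\sigma_j$. Kolmogorov's extension theorem provides a probability $\mathbb P$ carrying these processes on $[0,\sigma_\infty)$, where $\sigma_\infty=\lim\sigma_j$. By Girsanov's theorem, $W=\omega-\int u\,dt$ is a Brownian motion up to $\sigma_\infty$, and $X$ solves (1). Continue $W$ by an independent Brownian motion. The process $Z$ now agrees with that of Section V-A.

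Adjoin at time zero an independent variable $U$, uniform on $(0,1)$, and set
$$\tau=\sigma_\infty\wedge\inf\{t:D_t\le U\}.$$
Before $\tau$ we have $D_t>U$, which gives (10) by Fubini's theorem. For every nonnegative function $F$ of $X|_{[0,t]}$,
$$\mathbb E[F;\,t<\tau]=\lim_j\mathbb E^0[FZ_tD_t;\,t<\sigma_j]=\mathbb E^0[FH_t],\tag{11}$$
because $J_t=\infty$ implies $H_t=0$. In particular, $0<\tau<\infty$ a.s. The events $\{t<\tau,\ X|_{[0,t]}\in\Gamma\}$ are stable under intersection and generate the $\sigma$-field of the killed path. Hence (11) identifies its law with the stated mixture.

*Step 3: the end-point.* First take $\pi=\delta_{(x,w)}$, with $w=(T,y)$. Then $\tau=T$. By (10), Lemma 1b) and (2), $Z_t\le C(T-t)^{-Q(w)/2}/U$ near $T$, so $\kappa<\infty$. For small $\delta>0$,
$$R^{x,w}\big(d(\xi_t,w)\ge\delta\big)=\frac{\mathbb E^0[p(\xi_t,w);\ d(\xi_t,w)\ge\delta]}{p((0,x),w)}.$$
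The integrand is bounded by Lemma 1b). It tends a.s. to zero as $t\uparrow T$, since $\xi_T\ne w$ $\mathbb P^0$-a.s. and $p(\xi_T,w)=0$. Thus $w$ is a.s. a cluster point. Lemma 4 gives $\zeta=w$ and (8) under $R^{x,w}$. These properties pass to mixtures.

*Step 4: the feedback.* Chapman–Kolmogorov gives, for $t>0$,
$$\int p((0,x),(t,y))\,h_x(t,y)\,dy\le1.\tag{12}$$
So $h_x$ is locally integrable on the open set $\{p((0,x),\cdot)>0\}$, in which the path lies at almost all times. On this set and off $\operatorname{supp}\mu$, Lemma 1a) and dominated convergence show that $h_x$ is continuous. There it solves $Lh_x=0$ in distributions, and is therefore smooth. Itô's formula identifies $\theta^i_t$ with $Y_ih_{X_0}(\xi_t)$, which is (5). ∎

### D. The upper bound

**Proposition 4.** *If $\pi$ is feasible and $\pi\ll\mu_0\otimes\mu$, the $\pi$-bridge satisfies, a.s.,*
$$J_{\tau-r^2}\le\Theta\big(\ell_\mu(\zeta,r)\big)+O\big(\log\log(1/r)\big).$$

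*Proof.* We first estimate $h_x$ along a path of law $R^{x,w}$, for fixed $x$ and $w=(T,y)$ with $p((0,x),w)>0$. Constants may depend on $x$ and $w$. Put
$$z_0=(0,x),\quad Q=Q(w),\quad \nu(dw')=\frac{\pi_x(dw')}{p(z_0,w')},\quad M_k=\exp\ell_{\pi_x}(w,r_k)\ge1.$$
Choose $\delta$ small, so that $p(z_0,\cdot)$ lies between two positive constants on $B(w,2\delta)$. Then
$$\nu(B(w,\rho))\le CM_k\rho^Q\qquad(r_k\le\rho\le2\delta).\tag{13}$$
For large $k$ and $z\in B(w,\rho_k)$, split $h_x(z)=\int p(z,w')\nu(dw')$ into three parts.

*Distant points, $d(w,w')\ge\delta$.* The function $p(\cdot,w')$ solves $Lf=0$ in $B(z,\delta/2)\subset B(w,\delta)$. By Lemma 1a), this part is at most $C\int_{B(w,\delta)}h_x$, which is finite by (12).

*Intermediate points, $2\rho_k\le d(w,w')<\delta$.* Here $d(z,w')\ge d(w,w')/2$. Lemma 1b), volume doubling and (2) give $p(z,w')\le Cd(w,w')^{-Q}$. By (13), each of the $O(k)$ dyadic annuli contributes at most $CM_k$.

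*Near points, $d(w,w')<2\rho_k$.* This part, denoted by $g_k(z)$, may be unbounded, so we estimate its average. Since $B(w,\rho_k)\subset B(w',3\rho_k)$, Lemma 1c) and (13) give
$$\int_{B(w,\rho_k)}g_k(z)\,dz\le CM_k\rho_k^{Q+2}.$$
Let $\Delta_k=[T-r_k^2,T-r_{k+1}^2]$. Under $R^{x,w}$, the density of $X_t$ at $y'$ is $p(z_0,z)p(z,w)/p(z_0,w)$, where $z=(t,y')$. For $t\in\Delta_k$ and $z\in B(w,\rho_k)$, this is at most $Cr_k^{-Q}$, by Lemma 1b). Therefore
$$\mathbb E^{R^{x,w}}\frac1{|\Delta_k|}\int_{\Delta_k}(\mathbf 1_{B(w,\rho_k)}g_k)(\xi_t)\,dt\le Ck^{3Q+6}M_k.$$

Combine the three estimates with (8) and the Borel–Cantelli lemma. We obtain, $R^{x,w}$-a.s.,
$$\frac1{|\Delta_k|}\int_{\Delta_k}h_x(\xi_t)\,dt\le k^{3Q+9}M_k\qquad\text{for all large }k.\tag{14}$$
This is a property of the killed path. It therefore holds a.s. for the $\pi$-bridge, with $(x,w)=(X_0,\zeta)$.

Next we replace $\pi_x$ by $\mu$. If $d(w,w')<r$, then $B(w',r)\subset B(w,2r)$. Hence
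$$\int\frac{\pi_x(B(w,r))}{\mu(B(w,2r))}\,\mu(dw)=\int\pi_x(dw')\int_{B(w',r)}\frac{\mu(dw)}{\mu(B(w,2r))}\le1.$$
For $\mu$-a.e. $w$, it follows that $\pi_x(B(w,r_j))\le j^2\mu(B(w,2r_j))$ for all large $j$. Since $\pi_x\ll\mu$ for $\mu_0$-a.e. $x$, we conclude that, $\pi$-a.e.,
$$\log M_k\le\ell_\mu(w,r_k)+O(\log k).\tag{15}$$

Let $r_k\le r<r_{k-1}$. By (10), (14) and (15), some $t\in\Delta_k$ satisfies $b(J_t)\le\ell_\mu(\zeta,r)+O(\log k)$. As $t\ge\tau-r^2$, Lemma 3 completes the proof. ∎

### E. Proofs of the theorems

*Proof of Theorem 1.* Since $\Theta(\ell)/\ell\to2$, we have $\Theta(\ell_\mu(\zeta,r))=2\ell_\mu(\zeta,r)+o(\log(1/r))$. Part i) now follows from Proposition 2 and (3). For the $\pi$-bridge, Proposition 4 gives $\kappa\le\kappa_\mu(\zeta)<\infty$. Thus Proposition 2 applies to it as well, and ii) follows.

For iii), if $\kappa<\infty$ a.s., then the law of $(X_0,\zeta)$ is feasible by Proposition 2. Suppose next that $\pi$ is feasible. The open set $\{(x,w):p((0,x),w)>0\}$ is a countable disjoint union of half-open cubes. On each cube of positive mass, replace $\pi$ by the product of its two marginals, normalized to have the same mass. The resulting coupling is feasible and absolutely continuous with respect to $\mu_0\otimes\mu$. Finally, such a coupling gives a strategy of finite rate by ii). ∎

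*Proof of Theorem 2.* Suppose that $\zeta\in E$ has positive probability, and let $\mu$ be the law of $\zeta$ conditioned on this event. The mass distribution principle gives $\underline d_\mu\le\dim_HE_q$ at $\mu$-a.e. point of $E_q$. By Proposition 2, a.s. on $\{\zeta\in E,\ \kappa<\infty\}$, the end-point belongs to some $E_q$ and
$$\kappa\ge\kappa_\mu(\zeta)\ge(q-\dim_HE_q)^+\ge c(E).$$

Conversely, let $c>c(E)$, and choose a nonempty $E_q$ with $(q-\dim_HE_q)^+<c$. We use Frostman's lemma in the following form [23], [24, Ch. 8]: a Borel subset of a compact metric space, of Hausdorff dimension greater than $\alpha>0$, contains a compact set carrying a probability measure with $\mu(B(z,r))\le Cr^\alpha$. If $\dim_HE_q>0$, apply it to the intersection of $E_q$ with a large compact set, with $\alpha$ close enough to $\dim_HE_q$ that $q-\alpha<c$. If $\dim_HE_q=0$, take a point mass.

In both cases, $\kappa_\mu\le c$ on the compact set $\operatorname{supp}\mu\subset E_q$. The $(\delta_x\otimes\mu)$-bridge has $\kappa\le c$ by Theorem 1. Stop it at its first visit to $\operatorname{supp}\mu$, until which time it is the feedback (5). If this visit precedes $\tau$, the energy spent is finite and the new rate is zero. Otherwise the rate is unchanged. ∎

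The error in Theorem 1 is small enough to give optimality at second order.

**Corollary 1.** *Suppose that, for a constant $\kappa_*>0$, $\mu(B(z,r))\asymp r^{Q(z)-\kappa_*}$ as $r\to0$ at $\mu$-a.e. $z$. Put $s=\log(1/\varepsilon)$ and let $G$ be standard normal. Every strategy steering $\mu_0$ to $\mu$ with $\kappa<\infty$ a.s. satisfies, for all $a\in\mathbb R$,*
$$\limsup_{\varepsilon\to0}\ \mathbb P\big(J_{\tau-\varepsilon}\le\kappa_*s+2a\sqrt{\kappa_*s}\big)\le\mathbb P(G\le a).$$
*For the bridges of Theorem 1 ii), the limit exists and equality holds.*

*Proof.* Here $\ell_\mu(\zeta,\sqrt\varepsilon)=\kappa_*s/2+O(1)$. By Lemma 3, the right-hand sides of (6) and (7) equal $\Theta(\kappa_*s/2)+O(\log s)$. The variable $\Theta(\kappa_*s/2)$ has mean $\kappa_*s$ and variance $4\kappa_*s$, and it obeys the central limit theorem. ∎

**Remark 1.** A pinned diffusion has rate $Q(w)$. By the Cauchy–Schwarz inequality, $\int_{\Delta_k}|u|\,dt=O(r_k\sqrt k)$, so its control is a.s. integrable up to time $T$. It is therefore a semimartingale on the closed interval $[0,T]$. Li [25] proved this on compact manifolds under a two-step strong Hörmander condition, and expected it to hold more generally.

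## VI. Examples

### A. Singular covariances

Let $dX=A(t)X\,dt+B(t)(u\,dt+dW)$, with $A$ and $B$ smooth. Put $B_0=B$ and $B_{j+1}=\dot B_j-AB_j$. Assumption 2 says that $[B_0,B_1,\dots](t)$ has rank $n$ for every $t$. For constant matrices, this is controllability.

Let $\mu_0$ and $\mu_T$ be centered Gaussian laws with singular covariances $\Sigma_0$ and $\Sigma_T$. Let $\Pi$ be the orthogonal projection onto $\ker\Sigma_T$, and define
$$\varrho_j=\operatorname{rank}\,\Pi[B_0,\dots,B_j](T),\qquad\varrho_{-1}=0,$$
$$\kappa_*=\sum_{j\ge0}(2j+1)(\varrho_j-\varrho_{j-1}).\tag{16}$$

**Corollary 2.** *In this setting, every strategy with $\tau=T$ for which $X_t$ converges in distribution to $\mu_T$ has $\kappa\ge\kappa_*$ a.s. The feedback of [1] satisfies*
$$\frac{J_t}{\log(1/(T-t))}\longrightarrow\kappa_*\qquad\text{a.s.},$$
*and it attains equality in Corollary 1.*

*Proof.* Apart from $Y_0$, the nonzero brackets are, up to sign, the columns of the $B_j$, with weight $2j+1$. Let $\mathcal K_j$ be the range of $[B_0,\dots,B_j](T)$, and let $\mathcal R$ be the range of $\Sigma_T$. Choose a basis $e_1,\dots,e_n$ containing a basis of each $\mathcal K_j$ and a basis of $\mathcal R$. Give $e_i$ the weight $q_i=2j+1$, where $j$ is least with $e_i\in\mathcal K_j$. Then $Q=\sum_iq_i$ at time $T$.

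By Proposition 1b), the section of $B((T,y),r)$ at time $T$ is comparable to the box $\{y+\sum a_ie_i:|a_i|<r^{q_i}\}$. The law $\mu_T$ has a positive continuous density on $\mathcal R$. Exactly $\varrho_j-\varrho_{j-1}$ basis vectors of weight $2j+1$ lie outside $\mathcal R$. Thus $\mu=\delta_T\otimes\mu_T$ satisfies
$$\mu(B((T,y),r))\asymp r^{Q-\kappa_*}\qquad\text{for every }y\in\mathcal R.$$

If $X_t$ converges in distribution to $\mu_T$, then the path a.s. has a cluster point, and $\Pi X_t\to0$ in probability. On $\{\kappa<\infty\}$, Lemma 4 gives an end-point, which must lie in $\{T\}\times\mathcal R$. Proposition 2 now yields $\kappa\ge\kappa_*$.

By [1, Theorem 2 and Proposition 6], the feedback of [1] generates a mixture of pinned laws whose end-point coupling $\pi$ has the prescribed marginals. This coupling is feasible, since $p$ is a positive Gaussian kernel. The process is Markov, and for $0<t<T$ the law of $X_t$ given $X_0$ is equivalent to Lebesgue measure. Conditioning on $X_t$ shows that every $\mu$-null set is $\pi_x$-null, so $\pi\ll\mu_0\otimes\mu$.

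This process and the $\pi$-bridge have the same law, hence the same drift. Both controls lie in the range of $B'$, so they coincide. Theorem 1 ii) and Corollary 1 give the remaining claims. ∎

For constant matrices and $\Sigma_T=0$, (16) is the sum of the squares of the controllability indices. This number is familiar from small-time expansions of the transition density [26].

### B. Brownian motion and polar sets

Let $F\subset\mathbb R^n$ be a nonempty Borel set of Euclidean Hausdorff dimension $\alpha$. In the parabolic metric, $\{T\}\times F$ has dimension $\alpha$ and $(0,\infty)\times F$ has dimension $\alpha+2$. By Theorem 2, the infimal rates for hitting $F$ are
$$n-\alpha\quad\text{at a prescribed time},\qquad (n-2-\alpha)^+\quad\text{at a free time}.$$
The second expression vanishes at the classical polarity threshold $\alpha=n-2$.

### C. An inertial particle

Consider $dx=v\,dt$, $dv=u\,dt+dW$, the system simulated in [1]. Here $Q=4$, and Proposition 1b) gives, locally,
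$$d\asymp|t'-t|^{1/2}+|v'-v|+|x'-x-(t'-t)v|^{1/3}.$$
Theorem 2 gives the following values.

| Requirement | Time | $\dim_HE$ | $c(E)$ |
|---|---|---|---|
| $v=0$ | fixed | 3 | 1 |
| $x=0$ | fixed | 1 | 3 |
| $x=0,\ v=0$ | fixed | 0 | 4 |
| $x=0,\ v=0$ | free | 2 | 2 |
| $x=0,\ v=v_0\ne0$ | free | 3 | 1 |

At a free time, a soft landing has twice the rate of a passage at a prescribed nonzero speed.

### D. A vehicle with noisy steering

Let $dx=\cos\vartheta\,dt$, $dy=\sin\vartheta\,dt$ and $d\vartheta=u\,dt+dW$. The brackets $Y_1$, $[Y_1,Y_0]$ and $[Y_1,[Y_1,Y_0]]$ span the state space, so $Q=1+3+4=8$. The speed is bounded, and the transition density vanishes outside a cone. Reaching a prescribed position and heading at a prescribed time has least rate $8$ where the density is positive. Where it vanishes, no finite rate suffices.

## VII. Concluding Remarks and Future Directions

For Hörmander diffusions with identical control and noise channels, the least growth rate of the energy is determined by the dimension of the target in the control metric. Schrödinger bridges attain it along almost every trajectory. This gives a way to compare controls of infinite energy, as sought in [1], without perturbing the marginals or choosing a terminal penalty.

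The rate does not single out one control, since every coupling in Theorem 1 ii) attains it. Our proofs also require smooth coefficients and a bracket condition, whereas [1] allows continuous linear coefficients under a Gramian condition.

Two questions remain open here. At the critical dimension $\dim_HE=Q$, the infimal rate is zero, and growth of order $\log\log(1/(\tau-t))$ lies within our error term. Resolving it would require a finer comparison with capacity. Second, when control and noise enter through different channels, the likelihood $Z$ no longer measures the energy, and a different argument is needed.

## Appendix

### A. Proof of Lemma 1

a) Let $\Phi$ be the map of Proposition 1c) for $B(w,r)$, and let $\hat L$ be the pull-back of $r^2L$. Hörmander's interior estimates give $|g(0)|\le C\|g\|_{L^1}$ for solutions of $\hat Lg=0$ or $\hat L^*g=0$ in the unit ball. The constant depends only on bounds for finitely many derivatives of the fields, and on the order and a lower bound in the bracket condition [18], [19]. It is therefore uniform. Apply the estimate to $g=f\circ\Phi$ if $Lf=0$, and to $g=(f\circ\Phi)|\det D\Phi|$ if $L^*f=0$.

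b) The function $p(z,\cdot)$ solves $L^*f=0$ in $B(w,r)$. Its integral over each time slice is at most one, and the ball lies in a time slab of width $2r^2$. Apply a).

c) By b) and volume doubling, the annulus $2^{-j-1}r\le d(z,w)<2^{-j}r$ contributes at most $C4^{-j}r^2$. Sum over $j\ge0$.

d) Transporting a fixed bump function by the scaling map gives $0\le\psi\le1$, supported in $B(w,\rho)$, with $\psi(w)=1$ and $|L\psi|\le C\rho^{-2}$. By Itô's formula, the probability of leaving this ball within time $r^2$ is at most $Cr^2/\rho^2$. Choose $\rho=\Lambda r$, with the constant $\Lambda$ so large that this is at most $e^{-1}$. Moving farther than $\lambda r$ requires $\lfloor\lambda/\Lambda\rfloor$ successive exits from such balls. The strong Markov property gives the bound $e^{-\lfloor\lambda/\Lambda\rfloor}$.

e) Write $L^*=\tilde L+\chi$, where $\chi$ is a smooth function and
$$\tilde L=\tfrac12\sum_{i\ge1}Y_i^2-Y_0+\sum_{i\ge1}(\operatorname{div}Y_i)Y_i.$$
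Let $\eta$ be the $\tilde L$-diffusion from $w$, stopped on leaving a small neighborhood away from $z$. The process $p(z,\eta_s)\exp\int_0^s\chi(\eta)$, stopped at the same time, is a nonnegative martingale starting at zero. Hence $p(z,\cdot)$ vanishes along $\eta$.

If a smooth function $g$ vanishes along $\eta$ a.s., Itô's formula shows that $Y_1g,\dots,Y_mg$ and $\tilde Lg$ do too. The class of such functions is thus stable under $Y_0,\dots,Y_m$, under their brackets, and under multiplication by smooth functions. By Assumption 2, it is stable under all partial derivatives. Evaluate at $\eta_0=w$. ∎

### B. Proof of Lemma 3

For $j\le a\le j+1$ and $a'\ge a$, the quantity $\beta(a)-\beta(a')-(a'-a)/4$ is at most
$$\frac14+\sup_{0\le s\le1}\big(\beta(j+s)-\beta(j)\big)+\sup_{s\ge0}\Big(\beta(j)-\beta(j+s)-\frac s4\Big).$$
This variable has an exponential tail, and its law does not depend on the integer $j$. By the Borel–Cantelli lemma, it is a.s. $O(\log(2+j))$. Consequently,
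$$a'-a\le4\big(b(a')-b(a)\big)+C\log(2+a)\qquad(0\le a\le a').$$
Apply this to $a$ and $\Theta(\ell)$, taken in increasing order, and use $b(\Theta(\ell))=\ell$ and $\Theta(\ell)\le C(1+\ell)$. ∎
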